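# ALMOST EVERYWHERE WELL-POSEDNESS OF HIGHER ORDER CONTINUOUS LINEARIZATION METHODS FOR SMOOTH CONVEX PROGRAMS WITH A SLATER POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** The right-hand side of the continuous linearization method need not be Lipschitz. We study its Cauchy problem for convex programs with a Slater point and a Lipschitz objective gradient, without any rank condition. If the order is at least two and the constraint Hessians are locally Lipschitz, then almost all initial data generate a unique, Lipschitz stable trajectory. If the Hessians are only locally Hölder, there is still exactly one flow of bounded compression. At order one, trajectories can be nonunique on an open set of initial points, even for $C^\infty$ data. We also prove that, for $C^{1,1}$ data, the solution map of a strongly convex parametric program with the Slater property belongs to $W^{1,2}_{loc}$, and that the exponent 2 is sharp.

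**Keywords:** Linearization method, convex programming, parametric optimization, uniqueness of trajectories.

## 1. INTRODUCTION

Our object is the convex programming problem

$$J(u)\to\inf,\qquad u\in U_0,\quad g_i(u)\le 0,\quad i=1,\dots,m. \tag{1}$$

Throughout, $U_0\subseteq\mathbf E^n$ is closed and convex, the functions $J,g_i$ are convex and differentiable on $\mathbf E^n$, the gradient $J'$ is Lipschitz, and

$$g_i(u_c)<0,\quad i=1,\dots,m,\qquad\text{for some } u_c\in U_0. \tag{2}$$

Continuous linearization methods are differential equations driven by the projection onto

$$U(u)=\{z\in U_0:\ g_i(u)+\langle g_i'(u),z-u\rangle\le0,\ i=1,\dots,m\}. \tag{3}$$

Antipin [4] studied the second order method. Nedić, Jaćimović and Antipin [14] gave convergence conditions for the fourth order one, following the projection method of [13]. They recommend such methods on two grounds: a higher order should be better than the first, and a differential equation can be handed to many numerical integrators.

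The second argument presupposes that the initial data determine the trajectory in a stable way. This is not examined in [14]. Since the set (3) moves with $u$, the projection solves a parametric program, and Robinson [15] showed that such a solution need not be Lipschitz under the Slater condition.

The question has reappeared in control theory, where the first order method is called the safe gradient flow [2]. The uniqueness theorems in [3] and, for a second order flow, in [9] assume a constant rank condition. With the Slater condition alone, Mestres, Allibhoy and Cortés [12] obtain Hölder and pointwise Lipschitz continuity of the solution map, and uniqueness of trajectories only in special cases.

We show that raising the order removes this difficulty for almost all initial data.

* The solution map of a strongly convex parametric program with $C^{1,1}$ data and the Slater property lies in $W^{1,2}_{loc}$. Its pointwise Lipschitz constant lies locally in weak $L^2$ (Theorem 1).
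* For every order $r\ge2$ and locally Lipschitz $g_i''$, almost every trajectory is unique and Lipschitz stable. If the parameters are locally Lipschitz, Runge–Kutta schemes follow it with error $O(h)$ on bounded time intervals (Theorem 2).
* For $r\ge2$ and locally Hölder $g_i''$, there is exactly one flow of bounded compression (Theorem 3).
* For $r=1$, uniqueness of trajectories can fail on an open set with $C^\infty$ data (Theorem 4). For $r\ge2$, the exceptional set can be nonempty with quadratic data (Theorem 5).

Several ideas come from the theory of rough vector fields. Flows of bounded compression go back to DiPerna and Lions [8]. Sobolev regularity alone does not make almost every trajectory unique [5], but an integrable pointwise Lipschitz constant does, given bounded divergence [5, 6]. Theorem 1 supplies this constant, using the fact that the derivative of a monotone map is a measure [1].

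Theorem 3 rests on the gain of half a derivative by velocity averaging [10]. Champagnat and Jabin [7] used averaging along trajectories to treat Newton's equation with bounded forces in $H^{3/4}$. Our estimates place the force only in $H^s$ with $s$ slightly above $1/2$, and we reach this range by an induction on time scales.

## 2. THE METHOD

The method of order $r$ is the Cauchy problem

$$\sum_{j=1}^r\beta_j(t)u^{(j)}+u=T(t,u):=P_{U(u)}[u-\alpha(t)J'(u)],\quad t\ge0, \tag{4}$$

$$(u(0),u'(0),\dots,u^{(r-1)}(0))=\xi\in\mathbf E^{rn}. \tag{5}$$

The parameters $\alpha,\beta_j$ are continuous and $\beta_r>0$. The method of [14] has $r=4$ and $\beta_1=1$. By convexity $u_c\in U(u)$, so

$$\|T(t,u)-u_c\|\le\|u-\alpha(t)J'(u)-u_c\|\le C(1+\|u\|) \tag{6}$$

on bounded time intervals. The letter $C$ denotes constants that may change from line to line, and mes is Lebesgue measure.

Under the hypotheses of Theorems 2–5, $T$ is continuous by Lemma 1 below. Hence trajectories exist and extend to $[0,\infty)$. For $X=(u,\dots,u^{(r-1)})$, equation (4) becomes $X'=V(t,X)$, where

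$$V(t,x)=\Big(x_1,\dots,x_{r-1},\ \beta_r^{-1}\big[T(t,x_0)-x_0-\textstyle\sum_{j=1}^{r-1}\beta_jx_j\big]\Big). \tag{7}$$

Sections 4 and 5 use the following approximation. Let $r\ge2$ and fix $R,t_*>0$. By (6), there is $R_1$ such that every absolutely continuous $Y$ with $\|Y(0)\|\le R$ and $\int_0^t\|Y'-V(s,Y)\|ds\le1$, $t\le t_*$, satisfies $\|Y(t)\|\le R_1$.

Let $B=\{\|u\|\le R_1+1\}$, let $\chi$ be a smooth compactly supported function equal to 1 on $B$, and put $F=\chi T/\beta_r$. Take a Littlewood–Paley decomposition in $u$:

$$F=\sum_{j\ge0}F_j,\qquad F_j=F*2^{jn}\psi(2^j\cdot),\quad j\ge1. \tag{8}$$

Here $\psi$ is a real Schwartz function with spectrum in $\{1/2\le\|\zeta\|\le2\}$, and $F_0$ is smooth and Lipschitz in $u$. The series converges uniformly for $t\le t_*$.

Replace $T/\beta_r$ in (7) by $F_0+\dots+F_p$, and denote the resulting flow by $X_p(t,\xi)$. For large $p$, its curves with $\|\xi\|\le R$ stay in $\{\|x\|\le R_1\}$ and are uniformly Lipschitz in $t$. Their uniform limits are trajectories of (4).

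Since $r\ge2$, the nonlinear term enters the last block of (7) and does not depend on that block. The divergence is therefore $-n\beta_{r-1}/\beta_r$. Consequently, the Jacobians of the maps $X_p(t,\cdot)$ lie between $1/D$ and $D$, with $D$ independent of $p$ and $R$.

## 3. THE REGULARITY OF THE RIGHT-HAND SIDE

We work with a general parameter $x$ in an open set $\Omega\subseteq\mathbf E^d$. Let $\mathcal K\subseteq\mathbf E^m$ be a closed convex cone with dual cone $\mathcal K^*$. Let $S(x)\in U(x)$ solve

$$\langle A(x,S(x)),w-S(x)\rangle\ge0\quad\text{for all } w\in U(x)=\{z\in U_0:\ G(x,z)\in-\mathcal K\}. \tag{9}$$

**Lemma 1.** Suppose that

1) $A$ is locally Lipschitz and $\langle A(x,z)-A(x,w),z-w\rangle\ge\mu\|z-w\|^2$, where $\mu>0$;

2) $G$ is continuous, $\langle\nu,G(x,\cdot)\rangle$ is convex for all $\nu\in\mathcal K^*$, and for each $x$ some $z\in U_0$ satisfies $G(x,z)\in-\operatorname{int}\mathcal K$;

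3) the derivative $G_x$ exists and $\|G_x(x,z)-G_x(y,w)\|\le C(\|x-y\|^\theta+\|z-w\|)$ on compact sets, where $0<\theta\le1$.

Then on every closed ball in $\Omega$ there is a bounded Borel map $\pi$ such that

$$\|S(x)-S(y)\|^2\le\langle\pi(x)-\pi(y),x-y\rangle+C\|x-y\|^{1+\theta}. \tag{10}$$

In particular, $S$ is locally Hölder with exponent $1/2$.

**Proof.** Condition 1) gives existence and uniqueness of $z=S(x)$. By compactness, we can choose bounded points $z_x\in U_0$ with $\langle\nu,G(x,z_x)\rangle\le-\varepsilon\|\nu\|$ for all $\nu\in\mathcal K^*$, with one $\varepsilon>0$ on the ball. From (9) and 1), $\mu\|z-z_x\|\le\|A(x,z_x)\|$, so $S$ is bounded.

The Kuhn–Tucker theorem gives $\nu(x)\in\mathcal K^*$ with

$$\langle A(x,z),z-w\rangle\le\langle\nu(x),G(x,w)\rangle,\quad w\in U_0. \tag{11}$$

Taking $w=z_x$ bounds all these multipliers. Now take $w=S(y)$ and put $p(x)=G_x(x,z)^T\nu(x)$. Since $\langle\nu(x),G(y,w)\rangle\le0$,

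$$\begin{aligned}\langle A(x,z),z-w\rangle&\le\langle\nu(x),G(x,w)-G(y,w)\rangle\\&\le\langle p(x),x-y\rangle+C\|x-y\|(\|x-y\|^\theta+\|z-w\|).\end{aligned}$$

Add the same inequality with $x$ and $y$ exchanged. The left-hand side of the sum is at least $\mu\|z-w\|^2-C\|x-y\|\|z-w\|$. Young's inequality gives (10) with $\pi=2p/\mu$.

In particular, $S$ is continuous. The multiplier sets in (11) therefore have a closed graph, and $\nu$ can be chosen Borel. ∎

The map $T(t,\cdot)$ corresponds to $x=u$, $\mathcal K=\mathbf E^m_+$, $A=z-u+\alpha(t)J'(u)$ and $G_i=g_i(u)+\langle g_i'(u),z-u\rangle$. The gradient of $G_i$ in $u$ is $g_i''(u)(z-u)$. Thus 3) holds if the $g_i''$ are locally Hölder with exponent $\theta$. The constants are uniform for $t\le t_*$. Moreover, $T$ is Lipschitz in $\alpha$ on bounded sets, because projections are nonexpansive.

For a closed ball $B$, write $cB$ for the concentric ball with $c$ times the radius, and put

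$$\kappa_B(x)=\sup_{y\in B,\ y\ne x}\frac{\|S(y)-S(x)\|}{\|y-x\|}.$$

**Theorem 1.** Suppose that the conditions of Lemma 1 hold with $\theta=1$, and that $6B\subset\Omega$. Then $S\in W^{1,2}(\operatorname{int}B)$ and

$$\operatorname{mes}\{x\in B:\ \kappa_B(x)>\lambda\}\le C\lambda^{-2},\quad\lambda>0. \tag{12}$$

The exponent 2 cannot be increased in either statement, even for quadratic programs with $C^\infty$ coefficients.

**Proof.** After adding $Cx$ to $\pi(x)$, inequality (10) reads

$$\|S(x)-S(y)\|^2\le\langle\pi(x)-\pi(y),x-y\rangle,\quad x,y\in6B. \tag{13}$$

Let $\varphi\ge0$ be smooth with compact support in $\operatorname{int}6B$. For a coordinate vector $e_j$ and small $h>0$, (13) gives

$$\int\varphi(x)\frac{\|S(x+he_j)-S(x)\|^2}{h^2}dx\le-\int\pi_j(x)\frac{\varphi(x)-\varphi(x-he_j)}{h}dx.$$

The right-hand side tends to $-\int\pi_j\partial_j\varphi$. Hence $S\in W^{1,2}(\operatorname{int}B)$, and the distribution $\mathfrak m=\operatorname{div}\pi$ is a nonnegative measure. Its mass on $5B$ is at most $C\sup\|\pi\|$.

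Let $B(x,\rho)\subseteq5B$. Test $\mathfrak m$ with the Lipschitz function $\frac12(\rho^2-\|w-x\|^2)_+$, which is permitted by mollification. The function $\langle\pi(x),w-x\rangle$ has zero integral over the ball, so (13) gives

$$\int_{B(x,\rho)}\|S(w)-S(x)\|^2dw\le\int_{B(x,\rho)}\langle\pi(w),w-x\rangle dw\le\frac{\rho^2}2\mathfrak m(B(x,\rho)). \tag{14}$$

This holds at every centre. For $x,y\in B$ and $\rho=\|x-y\|$, we have $B(y,\rho)\subseteq B(x,2\rho)\subseteq5B$. Integrate

$$\|S(x)-S(y)\|^2\le2\|S(w)-S(x)\|^2+2\|S(w)-S(y)\|^2$$

over $w\in B(y,\rho)$ and apply (14) at both centres. We obtain

$$\frac{\|S(x)-S(y)\|^2}{\rho^2}\le5\cdot2^d\,\frac{\mathfrak m(B(x,2\rho))}{\operatorname{mes}B(x,2\rho)}.$$

Thus $\kappa_B^2$ is bounded by a multiple of the maximal function of $\mathfrak m$ restricted to $5B$. The Hardy–Littlewood weak type inequality gives (12).

For sharpness, take $d=1$ and minimize $\frac12\|z\|^2+z_2$ over $z\in\mathbf E^2$ subject to $\pm(a(x)z_1-b(x))\le z_2$. Where $a>0$ and $|b|\le a^2$, the solution is $(b/a,0)$.

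Choose $a,b\in C^\infty$ with $a=e^{-j^2}$ and $b=e^{-j}(x-1/j)$ for $|x-1/j|\le1/(8j^2)$. For large $j$, we then have $\|S'\|=e^{j^2-j}$ on an interval of length $e^{j-2j^2}$. This excludes every exponent greater than 2. ∎

**Remark 1.** The two estimates also hold locally for strongly stable minimizers of nonconvex programs. Minimize $f(x,z)$ subject to $G_i\le0$ and $H_j=0$, with $C^2$ data. At a Kuhn–Tucker point $(\bar x,\bar z)$, assume the Mangasarian–Fromovitz condition. Assume also that, for every multiplier $(\nu,\eta)$, the Hessian of the Lagrangian in $z$ is positive definite on the subspace orthogonal to all $\nabla_zH_j$ and to those $\nabla_zG_i$ with $\nu_i>0$.

Then nearby problems have a locally unique Kuhn–Tucker point $S(x)$, which is continuous in $x$ [11]. Their multipliers approach the compact multiplier set at $\bar x$ [15]. Consider

$$\mathcal L=f+\sum_i(\nu_iG_i+c\nu_i^2G_i^2)+\sum_j(\eta_jH_j+cH_j^2).$$

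For large $c$, Finsler's lemma and compactness make $\mathcal L_{zz}$ uniformly positive definite near $(\bar x,\bar z)$ for all these multipliers.

Use a multiplier at $x$. At $(x,S(x))$ we have $\mathcal L=f$ and $\mathcal L_z=0$. At nearby feasible points, $-1/c\le\nu_iG_i\le0$, so $\mathcal L\le f$. Taylor's formula gives, for some $\mu>0$,

$$f(y,S(y))-f(x,S(x))\ge\langle\mathcal L_x(x,S(x)),y-x\rangle+\mu\|S(y)-S(x)\|^2-C\|y-x\|^2.$$

Adding the symmetric inequality yields (13) on a small ball, and the proof above applies.

## 4. THE CONDITIONS FOR UNIQUENESS OF TRAJECTORIES

**Theorem 2.** Suppose that $r\ge2$ and that the Hessians $g_i''$ exist and are locally Lipschitz. Then there is a null set $\mathcal N\subset\mathbf E^{rn}$ with the following properties.

a) For $\xi\notin\mathcal N$, problem (4), (5) has exactly one trajectory $X$ on $[0,\infty)$.

b) For all $R,t_*>0$ there is $C$ such that, for every $\lambda>0$ and all $\|\xi\|\le R$ outside a set of measure at most $C\lambda^{-2r}$, every absolutely continuous $Y$ satisfies

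$$\max_{[0,t_*]}\|Y-X\|\le e^\lambda\Big(\|Y(0)-\xi\|+\int_0^{t_*}\|Y'-V(t,Y)\|dt\Big). \tag{15}$$

c) Let the parameters be locally Lipschitz and let $\xi\notin\mathcal N$. Every Runge–Kutta scheme with nodes in $[0,1]$ and weights summing to 1 approximates $X$ on $[0,t_*]$ with error $O(h)$ as its step $h$ tends to zero. The constant depends on $\xi$, $t_*$ and the scheme.

**Proof.** Let $\kappa(t,u)$ be the function $\kappa_B$ for $T(t,\cdot)$, with the ball $B$ of Section 2. It is lower semicontinuous in $(t,u)$. By (12), every measurable $M\subseteq\{\|x\|\le R_1\}$ satisfies

$$\int_M\kappa(t,x_0)dx\le\int_0^\infty\min\{\operatorname{mes}M,C\lambda^{-2}\}d\lambda\le C(\operatorname{mes}M)^{1/2}.$$

Let $u_p$ be the first block of $X_p$, and put

$$I(\xi)=\liminf_{p\to\infty}\int_0^{t_*}\kappa(t,u_p(t,\xi))dt.$$

The Jacobian bounds and Fatou's lemma give $\int_MI\le C(\operatorname{mes}M)^{1/2}$ for measurable $M\subseteq\{\|\xi\|\le R\}$. Hence

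$$\operatorname{mes}\{\|\xi\|\le R:\ I(\xi)>\lambda\}\le C\lambda^{-2}. \tag{16}$$

Suppose that $I(\xi)<\infty$. Choose a uniformly convergent subsequence of the $X_p(\cdot,\xi)$ that realizes the lower limit. Its limit $X$ is a trajectory, and lower semicontinuity gives $\int_0^{t_*}\kappa(t,u(t))dt\le I(\xi)$. Furthermore,

$$\|T(t,w)-T(t,u(t))\|\le(\kappa(t,u(t))+C)\|w-u(t)\|\quad\text{for all } w\in\mathbf E^n. \tag{17}$$

For $w\in B$ this follows from the definition of $\kappa$. For $w\notin B$ it follows from (6), since $\|w-u(t)\|\ge1$.

Put $Z=Y-X$, $e=Y'-V(t,Y)$ and $P=\sum_{j=0}^{r-1}\omega^{-j}\|Z_j\|$, where $\omega\ge1$. By (7) and (17), almost everywhere

$$P'\le C\big(\omega+\omega^{1-r}\kappa(t,u(t))\big)P+r\|e\|.$$

If $I(\xi)\le\omega^r$, Gronwall's inequality gives (15) with the factor $r\omega^{r-1}e^{C\omega}\le e^{C_1\omega}$ in place of $e^\lambda$. Taking $\omega=\lambda/C_1$ and using (16) proves b) for $\lambda\ge C_1$. For smaller $\lambda$, enlarge $C$.

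Taking for $Y$ another trajectory shows uniqueness whenever $I(\xi)<\infty$. This proves a), with $\mathcal N$ the union of the sets $\{I=\infty\}$ over integer $R,t_*$.

For c), let $Y$ be the polygon through the computed points. For an implicit scheme we may take any solution of the stage equations, and one exists for small $h$ by Brouwer's theorem. By (6), the stage values are bounded and lie within $Ch$ of $Y(t)$ during their step. The field $V$ is Lipschitz in $t$ on bounded sets. Since the weights sum to 1, (17) gives

$$\|Y'-X'\|\le C(1+\kappa(t,u(t)))(\|Y-X\|+h).$$

Gronwall's inequality completes the proof. ∎

**Remark 2.** The proof of a) also applies to a plant $x'=f(x,k)$ whose input follows an optimization-based law with a lag, $\varepsilon k'+k=S(x)$. Here $\varepsilon>0$, $f\in C^1$, and $S$ is as in Theorem 1 with $\Omega=\mathbf E^d$. Mollify $S$ and multiply the field by a cutoff function. The divergence is bounded independently of the mollification, because it contains no derivative of $S$. Thus (16) holds, and almost every initial pair $(x,k)$ has a unique maximal solution.

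## 5. THE CONDITIONS FOR UNIQUENESS OF THE FLOW

For $\theta<1$, estimate (12) is unavailable, and we use cancellation along trajectories. A measurable family of trajectories $X(\cdot,\xi)$ with $X(0,\xi)=\xi$, defined for almost all $\xi$, is a *flow of bounded compression* if for every $t_*$ there is $D$ such that

$$\operatorname{mes}\{\xi:\ X(t,\xi)\in M\}\le D\operatorname{mes}M\quad\text{for all Borel } M \text{ and } t\le t_*. \tag{18}$$

Let $r\ge2$. For $x\in\mathbf E^{rn}$, write

$$\hat x=(x_1,\dots,x_{r-1}),\qquad\|x\|_\tau=\|x_0\|+\tau\|\hat x\|,\qquad H_tx=(x_0+tx_1,\hat x).$$

The shear $H_t$ preserves measure, and $\|H_tx\|_\tau\le2\|x\|_\tau$ for $|t|\le\tau$. A *curve* will mean a continuous function $X$ with values in $\mathbf E^{rn}$ whose second block is the derivative of its first block $u$. For an interval $\Delta$, put

$$|v|_\Delta=\max_\Delta\|v\|+\int_\Delta\|v'\|dt,\qquad[\phi,u]_\Delta=\sup_{\Delta'}\Big|\int_{\Delta'}\phi(t,u(t))dt\Big|,$$

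where $\Delta'$ runs over the subintervals of $\Delta$.

Let $\Phi_\ell$ consist of the continuous real functions $\phi(t,u)$ whose spectrum in $u$ lies in $\{1/(2\ell)\le\|\zeta\|\le2/\ell\}$ and for which $\|\phi\|=\sup_t\|\phi(t,\cdot)\|_{L^2}$ is finite. For a multi-index $k$, the function $\phi^{(k)}=\ell^{|k|}\partial_u^k\phi$ belongs to $\Phi_\ell$, and $\|\phi^{(k)}\|\le2^{|k|}\|\phi\|$.

These functions are entire in $u$, and the norm $|\cdot|_\Delta$ is submultiplicative. Taylor expansion followed by integration by parts in $t$ therefore gives

$$\Big|\int_{\Delta'}\big(\phi(t,u+v)-\phi(t,u)\big)dt\Big|\le\sum_{k\ne0}\frac{(|v|_\Delta/\ell)^{|k|}}{k!}[\phi^{(k)},u]_\Delta. \tag{19}$$

The next lemma extends velocity averaging, with a small loss, from straight lines to curves whose differences are nearly affine.

**Lemma 2.** Let $0<\delta\le1/6$, let $\ell$ be sufficiently small, and let $\Delta_0=[a_0,a_0+\tau_0]$ with $\ell^{3/4}\le\tau_0\le1$. Let $\mathcal C$ be a set of curves on $\Delta_0$ bounded by $R_1$. Suppose that each difference $Z$ of two of them satisfies

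$$\|Z(t)-H_{t-s}Z(s)\|_\tau\le\ell^{\delta/2}\|Z(s)\|_\tau+\ell \tag{20}$$

whenever $s,t$ lie in a subinterval of $\Delta_0$ of length $\tau$. Then for each $\phi\in\Phi_\ell$ there is a Borel function $f$ on $\mathbf E^{rn}$ with

$$[\phi,u]_{\Delta_0}\le f(X(a_0))\quad(X\in\mathcal C),\qquad\int f^2dx\le C\tau_0\ell^{1-\delta}\|\phi\|^2.$$

The constant and the threshold for $\ell$ depend only on $n,r,R_1,\delta$.

**Proof.** Put $\varepsilon=\delta/((r+1)n+4)$. Choose a power of two $N$ with $\ell^{-\varepsilon/2}\le N\le\ell^{-\varepsilon}$, and let $\rho=N^2\ell$. Then $\rho\le\tau_0$ and $\ell^{\delta/2}\rho\le\ell$.

For $\Delta=[a,a+\tau]\subseteq\Delta_0$, $X\in\mathcal C$ and $x\in\mathbf E^{rn}$, define

$$u^{X,x}(t)=u(t)+h_0+(t-a)h_1,\qquad h=x-X(a),$$

$$f_{\Delta,K}(x)=\sup\{[\phi,u^{X,x}]_\Delta:\ X\in\mathcal C,\ \|x-X(a)\|_\tau<K\rho\},$$

with $\sup\varnothing=0$. This function is lower semicontinuous. Let $\mathcal A(\tau,K)$ be the supremum of $\int f_{\Delta,K}^2dx/(\tau\|\phi\|^2)$ over nonzero $\phi\in\Phi_\ell$ and intervals of length $\tau$. We prove that

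$$\mathcal A(\tau,K)\le C\ell N^{(r+1)n+2}\qquad\text{if }\rho/N\le\tau\le\rho, \tag{21}$$

$$\mathcal A(\tau,K)\le C\ln^2N\,\big(\mathcal A(\tau/N,K')+\ell\big)\qquad\text{if }\tau>\rho. \tag{22}$$

Here $C$ and $K'$ may depend on $K$, but not on $\ell$ or $\tau$. At most $2/\varepsilon+1$ applications of (22), followed by (21), give $\mathcal A(\tau_0,1)\le C\ell^{1-\delta}$. The lemma then follows with $f=f_{\Delta_0,1}$.

*Proof of (21).* The functions $u^{X,x}$ in the supremum stay within $C\rho$ of $x_0$, and $f_{\Delta,K}$ vanishes unless $\|\hat x\|\le CN$. Also,

$$f_{\Delta,K}(x)^2\le\tau\int_\Delta\ \sup_{\|y-x_0\|\le C\rho}\phi(t,y)^2\,dt.$$

Cover the ball of radius $C\rho$ by $CN^{2n}$ balls of radius $\ell$. On such a ball with centre $y$, we have $|\phi|\le\sum_k|\phi^{(k)}(t,y)|/k!$. The integral of the supremum over $x_0$ is therefore at most $CN^{2n}\|\phi\|^2$. Integrating over $\hat x$ and using $\tau\le N^2\ell$ gives (21).

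*Proof of (22).* Divide $\mathbf E^{rn}$ into boxes with side $\rho$ in the coordinates of $x_0$ and side $\rho/\tau$ in the others. Keep the boxes $Q$ that contain a point with $\|x-X_Q(a)\|_\tau<K\rho$ for some $X_Q\in\mathcal C$, and fix one such curve for each box. The total volume of these boxes is at most $C$. Write $u^x=u^{X_Q,x}$.

Let $x\in Q$, and let $X$ be admissible in the definition of $f_{\Delta,K}(x)$. Then $Z=X-X_Q$ satisfies $\|Z(a)\|_\tau\le C\rho$, and

$$u^{X,x}(t)-u^x(t)=Z_0(t)-Z_0(a)-(t-a)Z_1(a).$$

By (20), $|u^{X,x}-u^x|_\Delta\le C\ell$. By (19),

$$f_{\Delta,K}(x)\le\sum_k\frac{C^{|k|}}{k!}[\phi^{(k)},u^x]_\Delta.$$

In view of Minkowski's inequality, it suffices to estimate $\sum_Q\int_Q[\phi,u^x]_\Delta^2dx$ for an arbitrary $\phi\in\Phi_\ell$.

Split $\Delta$ into $N$ equal intervals $\Delta_i$ with left ends $a_i$, and put $c_i(x)=\int_{\Delta_i}\phi(t,u^x(t))dt$. Let $\chi_Q$ be a rescaled copy of a fixed smooth function with $1_Q\le\chi_Q\le1_{2Q}$.

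As a function of $x$, $\phi(t,u^x(t))$ is a superposition of exponentials with frequencies $(\zeta,(t-a)\zeta,0,\dots,0)$. The total mass of the coefficients is at most $C\ell^{-n/2}\|\phi\|$. For $s,t\in\Delta$ with $|t-s|\ge\tau/N$, these frequencies are separated on the scale of the box:

$$\rho\|\zeta-\zeta'\|+\frac\rho\tau\|(t-a)\zeta-(s-a)\zeta'\|\ge\frac\rho\tau|t-s|\,\|\zeta\|\ge\frac N2.$$

The Fourier transform of the fixed function decays faster than every power, and $N\ge\ell^{-\varepsilon/2}$. Hence

$$\Big|\int c_ic_{i'}\chi_Qdx\Big|\le C\tau\ell N^{-2}\|\phi\|^2\operatorname{mes}Q,\qquad|i-i'|\ge2.$$

We now use the Rademacher–Menshov argument. A subinterval of $\Delta$ consists of at most two parts of intervals $\Delta_i$ and at most two dyadic blocks of the $\Delta_i$ of each size. Apply the Cauchy–Schwarz inequality, sum the squares over all dyadic blocks, and use the last estimate for nonadjacent indices. This gives

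$$\int_Q[\phi,u^x]_\Delta^2dx\le C\ln^2N\Big(\sum_i\int_{2Q}[\phi,u^x]_{\Delta_i}^2dx+\tau\ell\|\phi\|^2\operatorname{mes}Q\Big).$$

For $x\in2Q$, put $x'=X_Q(a_i)+H_{a_i-a}(x-X_Q(a))$. This substitution preserves measure, and $\|x'-X_Q(a_i)\|_\tau<K'\rho$ for a suitable $K'$. On $\Delta_i$, the function $u^x$ coincides with the function $u^{X_Q,x'}$ defined for that interval. Thus $[\phi,u^x]_{\Delta_i}\le f_{\Delta_i,K'}(x')$.

If the images of $2Q$ and $2\tilde Q$ meet, then $\|X_Q(a_i)-X_{\tilde Q}(a_i)\|_\tau\le C\rho$. By (20), a bound of the same form holds at time $a$. So, for fixed $i$, the images have bounded overlap, and

$$\sum_Q\int_{2Q}[\phi,u^x]^2_{\Delta_i}dx\le C\frac\tau N\mathcal A(\tau/N,K')\|\phi\|^2.$$

Summing over $i$ proves (22). ∎

**Theorem 3.** Suppose that $r\ge2$ and that the Hessians $g_i''$ exist and are locally Hölder with some exponent $\theta\in(0,1]$. Then (4) has a flow of bounded compression, and any two such flows coincide for almost every $\xi$.

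**Proof.** It suffices to work with $\|\xi\|\le R$ and $t\le t_*$, since uniqueness allows the local flows to be joined.

Take two points $u+h$ and $u$ in (10), with $\|h\|\le1$. Multiply by $\chi(u)^2$, integrate, and move the difference from $\pi$ to $\chi^2$. This gives

$$\|F(t,\cdot+h)-F(t,\cdot)\|_{L^2}^2\le C\|h\|^{1+\theta}.$$

The function $F$ is also Hölder in $u$ with exponent $1/2$. Since $\psi$ has mean zero, the components $F_{j,i}$ of $F_j$, $j\ge1$, satisfy

$$F_{j,i}\in\Phi_{2^{-j}},\qquad\|F_{j,i}\|\le C2^{-j(1+\theta)/2},\qquad\sup|F_{j,i}|\le C2^{-j/2}. \tag{23}$$

For a curve $X$, define

$$M_j(X)=\sum_{i=1}^n\sum_k\frac1{k!}[F_{j,i}^{(k)},u]_{[0,t_*]},\qquad\Gamma_b(X)=\sup_{j\ge1}2^{(1-b)j}M_j(X).$$

The functional $\Gamma_b$ is lower semicontinuous under uniform convergence and is nonincreasing in $b$. For curves $X,Y$ with first blocks $u,w$, (19) gives

$$\Big\|\int_{\Delta'}\big(F_j(t,u)-F_j(t,w)\big)dt\Big\|\le(M_j(X)+M_j(Y))\min\{1,2^j|u-w|_\Delta\} \tag{24}$$

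for all intervals $\Delta'\subseteq\Delta\subseteq[0,t_*]$.

Put $\delta=\theta/6$. Let $X(\cdot,\xi)$ be either a flow of bounded compression or one of the $X_p$. We claim that, for $b=-\delta/2$,

$$\operatorname{mes}\{\xi:\ \Gamma_b(X(\cdot,\xi))>\Lambda\}\to0\quad\text{as }\Lambda\to\infty,\text{ uniformly in } p. \tag{25}$$

For $b=1/2$, this follows from (23) and Bernstein's inequality. Assume it for some $b\in(0,1/2]$. Fix $\Lambda$, and let $\mathcal C$ consist of the curves of the flow with $\Gamma_b\le\Lambda$. The constants below may depend on $\Lambda$ and $b$.

Let $\ell=2^{-j}$, and let $\Delta$ have length $\tau\le\ell^{b+\delta}$. For a difference $Z$ of two curves in $\mathcal C$, put $P=\max_\Delta\|Z\|_\tau$. Then $|Z_0|_\Delta\le2P$ and $\int_\Delta\|Z\|dt\le2P$. Integrating the equation and using (24), we get, for $s,t\in\Delta$,

$$\|\hat Z(t)-\hat Z(s)\|\le CP+C\sum_{q\ge1}2^{-(1-b)q}\min\{1,2^qP\}\le C\ell^{-b}(P+\ell).$$

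One more integration yields

$$\|Z(t)-H_{t-s}Z(s)\|_\tau\le C\ell^\delta(P+\ell).$$

For large $j$, this implies first $P\le3\|Z(s)\|_\tau+\ell$, and then (20).

Partition $[0,t_*]$ into intervals with lengths between $\frac12\ell^{b+\delta}$ and $\ell^{b+\delta}$. On each of them, apply Lemma 2 to the functions $F_{j,i}^{(k)}$. The Cauchy–Schwarz inequality, (18) and (23) give

$$\int_{\{\Gamma_b\le\Lambda\}}M_j\,d\xi\le C\ell^{-(b+\delta)/2}\ell^{(1-\delta)/2}\ell^{(1+\theta)/2}=C\ell^{1-b/2+2\delta}. \tag{26}$$

The finitely many remaining $M_j$ are bounded. Multiplying (26) by $2^{(1-b/2+\delta)j}$ and summing over $j$, we obtain

$$\int_{\{\Gamma_b\le\Lambda\}}\Gamma_{b/2-\delta}\,d\xi\le C.$$

Hence (25) passes from $b$ to $b/2-\delta$. Finitely many steps give it for $b=\delta$, and one more step gives it for $b=-\delta/2$. Fix this last value.

Now let $X,Y$ be trajectories with the same initial data and finite $\Gamma_b$. The series $\sum_j2^j(M_j(X)+M_j(Y))$ converges. Estimate a sufficiently distant tail of (8) by (24), and use the Lipschitz continuity of the other terms. For $Z=X-Y$ this gives

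$$\max_{[0,t]}\|Z\|\le C\int_0^t\|Z\|ds+\frac12\max_{[0,t]}\|Z\|.$$

Therefore $X=Y$. Together with (25), this proves uniqueness of the flow.

For existence, fix $\xi$ and $\Lambda$. Every uniform limit, as $p\to\infty$, of curves $X_p(\cdot,\xi)$ with $\Gamma_b\le\Lambda$ is a trajectory with $\Gamma_b\le\Lambda$. There is at most one such trajectory. By compactness,

$$\max_{[0,t_*]}\|X_p-X_q\|\cdot1_{\{\Gamma_b(X_p)\le\Lambda,\ \Gamma_b(X_q)\le\Lambda\}}\to0\quad\text{as }p,q\to\infty.$$

By (25), the sequence $X_p$ is Cauchy in measure, with values in $C([0,t_*];\mathbf E^{rn})$. A subsequence converges almost everywhere to a measurable family of trajectories. Inequality (18) passes to the limit for open sets by Fatou's lemma, and then holds for all Borel sets. ∎

## 6. THE COUNTEREXAMPLES

Both examples use two constraints with nearly equal gradients, which is the mechanism of Robinson's example [15]. The first shows that the condition $r\ge2$ in Theorem 2 is necessary.

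**Theorem 4.** Let $r=1$, $\beta_1=1$, and let $\alpha>0$ be constant. There is a problem (1), (2) with $U_0=\mathbf E^3$, $m=2$ and convex $C^\infty$ data that has the following property. From every point of a nonempty open set there issue two trajectories converging to different solutions.

The gradients are Lipschitz. Their Lipschitz constants and the sum of the Lagrange multipliers are bounded independently of $\alpha$.

**Proof.** Write $u=(s,y,\sigma)$. Choose a convex $\Psi\in C^\infty$ that vanishes on $(-\infty,-1]$, with $\Psi''$ compactly supported, $\Psi'(0)=1$ and $\Psi''(0)>0$. The function

$$K(s,y)=\Psi\big(\sqrt{1+y^2}-1-s\big)$$

is convex with bounded Hessian. This Hessian is positive definite on some square $|s|,|y|\le2\delta$, with $\delta\le1$. Let $\varphi\in C^\infty$ be odd, supported in $[-2\delta,2\delta]$, and equal to $y$ for $|y|\le\delta$.

Choose $\omega\in C^\infty$ supported in $(0,1)$, with $0\le\omega\le1$ and $\omega(\tau)=1-\tau$ on $[0.1,0.9]$. Put $s_j=1/j$, $l_j=s_j-s_{j+1}$, $A_j=0.99^j$, and

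$$a(s)=\sum_{j\ge j_0}A_j\,\omega\Big(\frac{|s|-s_{j+1}}{l_j}\Big).$$

Then $a\in C^\infty$, and its $C^2$ norm tends to zero as $j_0\to\infty$. For large $j_0$, the functions

$$J=\sigma+\tfrac12(s-2)^2,\qquad g_\pm=K(s,y)\pm a(s)\varphi(y)-\sigma$$

are convex, with uniformly bounded Hessians. Condition (2) holds. The solutions are the points $(2,y,0)$ with $|y|\le\sqrt3$, and the multipliers sum to 1.

Let $\eta=\nu_++\nu_-$ and $\vartheta=\nu_+-\nu_-$, where $\nu_\pm$ are multipliers of the projection. Put $k=\Psi'/\sqrt{1+y^2}$. For $|y|\le\delta$, the method reads

$$s'=\alpha(2-s)+\eta\Psi'-\vartheta a'y,\qquad y'=-\eta ky-\vartheta a,\qquad\sigma'=\eta-\alpha. \tag{27}$$

Here $|\vartheta|\le\eta$. Half the difference of the two linearized constraints equals

$$L=y\big(a's'+a(1-\eta k)\big)-\vartheta a^2.$$

By complementarity, $\vartheta=\eta\operatorname{sgn}L$ whenever $L\ne0$.

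Put $\sigma_0=\Psi(0)-3\alpha$. At $(0,0,\sigma_0)$ we have $\eta=\alpha$ and $u'=(3\alpha,0,0)$. The projection is continuous in $(u,a,a')$ by Lemma 1. Hence, on a fixed cube around this point and for all large $j_0$,

$$0.3\le\eta/s'\le0.35,\qquad s'\ge2\alpha,\qquad k\le2,\qquad|y'|,|\sigma'|\le s'.$$

We take $s_{j_0}$ so small that the trajectories considered below stay in the cube while $|s|\le2s_{j_0}$.

Put $\varepsilon_j=2A_jl_j$. We claim that, on either side of $s=0$,

$$y\ge\varepsilon_{j+1}\ \text{ at }|s|=s_{j+1}\quad\Longrightarrow\quad y\ge\varepsilon_j\ \text{ at }|s|=s_j. \tag{28}$$

Use $\rho=|s|$ as the independent variable. While $y\ge0$, (27) gives $dy/d\rho\ge-y-0.35a$. For large $j_0$, we have $\varepsilon_{j+1}\ge1.97A_jl_j$ and $e^{l_j}\le1.001$. Hence $y\ge A_jl_j$ on the whole interval.

On its middle part, where $\omega$ is affine, $a'=-\operatorname{sgn}(s)A_j/l_j$. For large $j_0$, we also have $|a(1-\eta k)|\le\frac12|a'|s'$ there. The first term of $L$ then has modulus at least $\frac12A_j^2s'$, which exceeds $|\vartheta|a^2$. Therefore $\vartheta=-\eta\operatorname{sgn}s$, and $dy/d\rho\ge-y+0.3a$.

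The integral of $a$ equals $0.4A_jl_j$ over the middle part and is at most $0.2A_jl_j$ over the rest. At $\rho=s_j$ we obtain

$$y\ge\frac{1.97+0.12-0.071}{1.001}A_jl_j>\varepsilon_j.$$

This proves (28). The problem is symmetric under $y\mapsto-y$, and $\varepsilon_j\to0$. Thus a trajectory with $y\ne0$ at $s=0$ has $|y|\ge\varepsilon_{j_0}$, with the same sign of $y$, at $s=\pm s_{j_0}$.

Consider the open set

$$-2s_{j_0}<s<-s_{j_0},\qquad|y|<\varepsilon_{j_0},\qquad|\sigma-\sigma_0|<s_{j_0}.$$

Along a trajectory from this set, $|y|$ does not increase until $s=-s_{j_0}$. By what was just proved, the trajectory must pass through a point $(0,0,\sigma_1)$.

Take trajectories from the points $(0,1/i,\sigma_1)$ and pass to a uniformly convergent subsequence. The limit starts at $(0,0,\sigma_1)$ and reaches $s=s_{j_0}$ with $y\ge\varepsilon_{j_0}$. Afterwards $a=0$, so $y$ stays positive and does not increase, while $s'\ge\alpha(2-s)$.

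From some moment on, $s\ge3/2$, and then

$$y'=0,\qquad s'=\alpha(2-s),\qquad\sigma'=\max\{-\alpha,-\sigma\}.$$

This continuation converges to $(2,y_\infty,0)$ with $y_\infty>0$. Its reflection is a second continuation, which converges to $(2,-y_\infty,0)$. ∎

The second example shows that the null set in Theorem 2 cannot be omitted.

**Theorem 5.** There is a solvable problem (1), (2) with $U_0=\mathbf E^6$, a linear objective and four convex quadratic constraints that has the following property. For every $r\ge2$ and all parameters with $\alpha(0)>0$ and $\beta_2(0)>0$, some initial data generate two trajectories.

**Proof.** Write $u=(s,x,y,z,\sigma_1,\sigma_2)$ and $K=\frac12(s^2+x^2+y^2+z^2)$. Put

$$J=\sigma_1+\sigma_2-x,\qquad g_{1,2}=K\pm(xy-sz)-\sigma_1,\qquad g_{3,4}=K\pm(z-sy)-\sigma_2.$$

The constraints are convex, (2) holds, and $J$ is coercive on the feasible set.

First omit $g_2$, and write $d=T(t,u)-u$, $\alpha_0=\alpha(0)$ and $\beta=\beta_r(0)$. At $t=0$, $u=0$, we have $d=\alpha_0e_x$, $\nu_1=\alpha_0$ and $\nu_3=\nu_4=\alpha_0/2$. The three gradients are independent, so nearby all three linearized constraints are active and the multipliers are continuous.

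Put $a=x-s^2$. The optimality conditions give

$$d_y+sd_z=-\nu_1a-(\nu_1+\nu_3+\nu_4)(y+sz).$$

The difference of the third and fourth linearized constraints gives $z-sy+d_z-yd_s-sd_y=0$. Hence

$$d_z=sd_y+O(|y|+|z|),\qquad(1+s^2)d_y=-\nu_1a+O(|y|+|z|). \tag{29}$$

Choose $c$ so that $\gamma=\alpha_0-2\beta_2(0)c^2$ satisfies $0<\gamma<\alpha_0(r!)^2/(2r)!$. Let all initial data vanish except $s'(0)=c$ and, when $r\ge3$, $x''(0)=2c^2$. Take a trajectory of the reduced problem.

We have $s^2=c^2t^2+O(t^{r+1})$. Thus $a^{(j)}(0)=0$ for $j<r$, and

$$\beta a^{(r)}(0)=d_x(0)-2\beta_2(0)c^2=-\gamma.$$

Also $y,z=o(t^r)$, since $d_y(0)=d_z(0)=0$. By (29), $d_y=bt^r+o(t^r)$ and $d_z=o(t^r)$, where $b=\alpha_0\gamma/(r!\beta)>0$. Integrating (4) with zero initial data for $y$ and $z$ gives

$$y=\frac{r!\,b}{(2r)!\,\beta}t^{2r}+o(t^{2r}),\qquad z=o(t^{2r}).$$

By (29), the linearization of $xy-sz$ along the trajectory is

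$$xy-sz+yd_x+xd_y-zd_s-sd_z=\alpha_0y+ad_y+o(t^{2r})=\frac b\beta\Big(\frac{\alpha_0\,r!}{(2r)!}-\frac\gamma{r!}\Big)t^{2r}+o(t^{2r}).$$

It is positive for small $t>0$. The linearization of $g_2$ is therefore smaller than that of $g_1$, so the trajectory also solves the full problem for small $t$.

The reflection $(y,z)\mapsto(-y,-z)$ preserves the full problem and the initial data. Since $y\not\equiv0$, it produces a second trajectory. Both extend to $[0,\infty)$ by (6). ∎

## 7. CONCLUSION

A higher order gives the continuous linearization method an advantage that is independent of its speed of convergence. Assume the Slater condition and locally Lipschitz constraint Hessians. Then the first order method can branch from an open set of initial points. Every method of order at least two is uniquely and stably solvable for almost all initial data, and for locally Lipschitz parameters it can be integrated with error $O(h)$. This justifies, for such data, the use of numerical integration proposed in [14].

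Our hypotheses on the constraints are stronger than the Lipschitz gradient condition of [14], which corresponds to the endpoint $\theta=0$. That case is not settled here. For $0<\theta<1$, we have proved uniqueness of the flow, but not uniqueness among all individual trajectories. Finally, a prescribed null family of initial data, such as starts from rest, is not covered by the almost everywhere statements.
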